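# Graph Laplacians on $\Phi^4$ Quantum Fields

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Smale and Zhou [23] proposed to do geometry on a probability space with only a kernel and a sample. They named quantum field theory as a place where this is needed, because ordinary calculus breaks down there. Their error bound concerns a fixed bounded kernel whose degree function is bounded below. It leaves open whether such a construction makes sense for a quantum field, and whether it finds the Laplacian of the field.

The natural test is the $\Phi^4_d$ measure. Its samples are distributions. On a lattice, the $L^2$ distance between two samples diverges as the mesh shrinks, so the Gaussian kernel matrix tends to the identity. For $d=3$ the measure is even singular with respect to its smooth translates, see [1]. Convergence theorems for graph Laplacians such as [8, 15, 24] assume a manifold of fixed dimension, and the recent bounds on metric spaces in [10] need a lower bound on the masses of balls. We know of no earlier theorem that covers a distribution-valued field.

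We show that a standard graph Laplacian works nevertheless. Take $m$ independent samples of the lattice $\Phi^4_2$ or $\Phi^4_3$ measure on the unit torus, at any positive coupling and any mass. Form the Gaussian kernel matrix of variance $\varepsilon$, delete its diagonal, and normalize twice. Theorem 1 says that the eigenvalues converge to those of the Laplacian of the continuum measure, and that the eigenvectors approximate the eigenfunctions of the lattice Langevin dynamics. The conditions are $\varepsilon\to0$, $\varepsilon^6\log m\to\infty$, and a lattice that is fine enough in terms of $\varepsilon$. The sample size need not grow with the number of lattice sites. The algorithm sees only pairwise distances: it does not smooth the fields, and it knows neither the action nor the counterterms.

Theorem 2 shows that dimension four is a barrier. For the free field with $d\ge4$, no fixed sample size lets this algorithm, or any other normalization of the same matrix that ignores its overall scale, find the spectral gap on fine lattices.

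The proof of Theorem 1 uses published correlation inequalities and estimates for $\Phi^4_d$, which are stated in Section 2. The main new step is in Section 6. We obtain an explicit bound for the sample error, but no rate for the bias as $\varepsilon\to0$.

## 2 Fields and Their Laplacians

Until Section 8 we fix $d\in\{2,3\}$, $g>0$ and $\mu\in\mathbb R$. Constants $C$ may depend on these three numbers, but not on the lattice.

Let $H_n\subset L^2(\mathbb R^d/\mathbb Z^d)$ consist of the functions that are constant on dyadic cubes of side $2^{-n}$. We regard them as functions on a lattice, so that integrals are normalized sums. The $L^2$ norm is written $|\cdot|$. Let $A_n$ be minus the nearest-neighbor Laplacian of mesh $2^{-n}$, and let $\Gamma_s$ be the convolution kernel of $(A_n+1+s)^{-1}$.

**Definition 1.** *The lattice $\Phi^4_d$ measure is the probability measure on $H_n$ given by*
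$$\rho_n(dx)\propto\exp\Big\{-\tfrac12\langle x,A_nx\rangle-\tfrac g4\int x^4-\tfrac{\nu_n}2\int x^2\Big\}dx,\qquad \nu_n=\mu-3g\Gamma_0(0)+6g^2\int\Gamma_0^3 .$$
*Its Laplacian $\Delta_n\ge0$ is the operator on $L^2(\rho_n)$ with quadratic form $\mathcal E_n(f)=\int|\nabla f|^2d\rho_n$.*

Thus $-\Delta_n$ generates the Langevin dynamics. Denote the eigenvalues of $\Delta_n$ by $0=\lambda_{n,1}\le\lambda_{n,2}\le\cdots$, and orthonormal eigenfunctions by $\varphi_n^{(j)}$.

Let $e_1=1,e_2,\dots$ be the Haar basis, ordered so that its first $2^{nd}$ elements span $H_n$. We identify a field with its coefficient sequence in $\mathbb R^{\mathbb N}$, and write $\pi_N$ for the projection onto the first $N$ coordinates. The measures $\rho_n$ converge weakly to the $\Phi^4_d$ measure $\rho$, see [16, 21, 22]. For some $\beta>0$,
$$\int\exp\{\beta\langle x,e_1\rangle^4\}\,d\rho(x)<\infty. \tag{2.1}$$
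This follows from Nelson's estimate [22] for $d=2$, and is proved in [17] for $d=3$.

**Definition 2.** *Let $\mathcal C$ be the space of smooth functions of finitely many coordinates that are bounded together with all their derivatives. Put*
$$\lambda_j=\inf_V\ \max_{0\ne f\in V}\frac{\int|\nabla f|^2d\rho}{\int f^2d\rho},$$
*where $V$ runs over the $j$-dimensional subspaces of $\mathcal C$ that inject into $L^2(\rho)$.*

These finite numbers are the min-max values of the Laplacian of $\rho$, by which we mean the operator of the lower semicontinuous envelope of the gradient form. Proposition 2 shows that they are eigenvalues. For the relation of this form and of the lattice dynamics to the stochastic quantization equation, see [16, 25].

For $s\ge0$ and $y\in H_n$ define the probability measure
$$\rho^{s,y}(dx)\propto e^{-s|x-y|^2/2}\rho_n(dx).$$
Let $M_s(y)$ be its mean and $C_s(y)$ its covariance kernel. Write $C_s(0)(u,v)=G_s(u-v)$ and $\chi(s)=\int G_s$. We use five known facts.

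**(F1)** All moments $\int x(u_1)\cdots x(u_k)\,d\rho_n$ are nonnegative, $G_s$ decreases in $s$, and $\rho^{s,y}$ increases stochastically with $y$. These are the Griffiths and FKG inequalities [22]. By the inequality of Ding, Song and Sun [9], in the form of [4, Proposition 2.4],
$$0\le C_s(y)(u,v)\le G_s(u-v)\qquad\text{for all }y. \tag{2.2}$$

**(F2)** The fourth cumulant of $\rho^{s,0}$ at $u_1,\dots,u_4$ lies between $-6g\int\prod_iG_s(u_i-v)\,dv$ and $0$, see [2, 5].

**(F3)** Put $\psi_s(h)=\log\int e^{h\langle x,e_1\rangle}d\rho^{s,0}$. By the Lee–Yang theorem, $\psi_s(h)=c_0h^2+\sum_{i\ge1}\log(1+c_ih^2)$ with all $c_i\ge0$, see [20].

**(F4)** If $h\in H_n$ has mean zero, then $\int e^{\langle h,x\rangle}d\rho^{s,0}\le\exp\{\frac12\langle h,A_n^{-1}h\rangle\}$, see [14].

**(F5)** Uniformly in $n$ we have $\chi(0)\le C$ and the logarithmic Sobolev inequality $\operatorname{Ent}_{\rho_n}(f^2)\le C\mathcal E_n(f)$. For large $s$ we also have $\|G_s-\Gamma_s\|_{L^1}\le\omega(s)$, where $\omega$ is integrable at infinity and independent of $n$. See Bauerschmidt and Dagallier [4, Section 1 and Proposition 4.1].

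We record some consequences. Since $G_s$ and $\Gamma_s$ are monotone in $s$, comparison with nearby values of $s$ in (F5) gives $\|G_s-\Gamma_s\|_{L^1}=o(1/s)$. Also, $(1+s)\Gamma_s$ is a probability density with second moment at most $2d/s$. Hence, uniformly in $n$ and $\ell>0$, as $s\to\infty$,
$$s\chi(s)\to1,\qquad s\int G_s(u)\min\{1,|u|/\ell\}\,du\le\frac{C}{\ell\sqrt s}+o(1). \tag{2.3}$$
In particular $\chi(s)\le C/(1+s)$. By (F4), the $k$th Fourier coefficient of $G_s$ lies between $0$ and $\min\{\chi(s),C|k|^{-2}\}$. Since $d<4$, this gives
$$|G_s|^2\le C(1+s)^{d/2-2}. \tag{2.4}$$

By (2.2), the operator $C_s(y)$ has norm at most $\chi(s)$. For $s>0$, an exponential tilt of $\rho^{s,y}$ only changes $y$. So under $\rho^{s,y}$ the variable $\langle h,x-M_s(y)\rangle$ is sub-Gaussian with variance proxy $\chi(s)|h|^2$, and
$$\big\|\langle h,x-M_s(y)\rangle\big\|_{L^4(\rho^{s,y})}\le C\sqrt{\chi(s)}\,|h|. \tag{2.5}$$

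Throughout, $X$ has law $\rho_n$. We shall use Eldan's stochastic localization [11], in the filtering form described in [18]. Let $Y_r=X+B_r/r$, where $B$ is an independent Brownian motion in $H_n$. Given this process up to time $r$, the law of $X$ is $\rho^{r,Y_r}$. There is a Brownian motion $\widetilde B$ such that, for bounded or linear $f$,
$$d\,E[f(X)\mid Y_r]=\big\langle\operatorname{Cov}(f(X),X\mid Y_r),\,d\widetilde B_r\big\rangle. \tag{2.6}$$

## 3 Graph Laplacian

Let $\mathbf x=\{x_i\}_{i=1}^m$, $m\ge2$, be an independent sample from $\rho_n$. We give $\ell^2(\mathbf x)$ the inner product $\frac1m\sum_iv_iv_i'$, and write $f|_{\mathbf x}=(f(x_i))_{i=1}^m$.

**Definition 3.** *Let $K(x,y)=\exp\{-|x-y|^2/(2\varepsilon)\}$. Put $\widehat k_{ii}=0$ and*
$$\widehat k_{ij}=\frac{K(x_i,x_j)}{\sum_{l\ne i}K(x_i,x_l)}\quad(i\ne j),\qquad \widehat P_{ii'}=\sum_{j=1}^m\frac{\widehat k_{ij}\,\widehat k_{i'j}}{\sum_l\widehat k_{lj}}.$$
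*The graph Laplacian is $\widehat\Delta=(I-\widehat P)/\varepsilon$. Its eigenvalues are $\widehat\lambda_1\le\dots\le\widehat\lambda_m$.*

The matrix $\widehat P$ is symmetric, positive semidefinite and stochastic. A two-step normalization of this kind was introduced by Coifman and Hirn [7]. Deleting the diagonal is a known remedy for high-dimensional noise [13, 19]. Here it makes the divergent constant in $|x_i-x_j|^2$ cancel.

**Theorem 1.** *Let $d\in\{2,3\}$, $g>0$ and $\mu\in\mathbb R$. There is a function $n_0(\varepsilon)\ge1/\varepsilon$ with the following property. Suppose that*
$$\varepsilon\to0,\qquad\varepsilon^6\log m\to\infty,\qquad n\ge n_0(\varepsilon). \tag{3.1}$$

*(a) For every $j$, $\widehat\lambda_j\to\lambda_j$ in probability.*

*(b) If $\lambda_J<\lambda_{J+1}$ and $j\le J$, then the distance in $\ell^2(\mathbf x)$ from $\varphi_n^{(j)}|_{\mathbf x}$ to the span of the first $J$ eigenvectors of $\widehat\Delta$ tends to zero in probability.*

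**Remark 1.** *There is no upper bound on $n$ in (3.1). So the lattice may be removed before the sample size grows.*

The proof occupies Sections 4 to 7. In those sections $s=1/\varepsilon\ge1$.

## 4 Approximation of Integral Operators

Given $X$, draw $X'$ from $\rho^{s,X}$. This is one step of the random walk with kernel $K$. The operator on $L^2(\rho_n)$ that corresponds to $\widehat P$ is
$$Pf(x)=E\big[\,E[f(X)\mid X']\ \big|\ X=x\big].$$
In the language of [23], $\Delta^\varepsilon=(I-P)/\varepsilon$ is a tame Laplacian. To write down the kernel of $P$, put
$$Q(x)=|x|^2-E|X|^2,\qquad a(x)=\frac{e^{-sQ(x)/2}}{Ee^{-sQ(X)/2}},\qquad W(x,y)=e^{s\langle x,y\rangle},$$
$$p(x)=\int a(y)W(x,y)\,d\rho_n(y),\qquad q(y)=\int\frac{W(x,y)}{p(x)}\,d\rho_n(x).$$
Then $d\rho^{s,x}/d\rho_n=a\,W(x,\cdot)/p(x)$. By Bayes' formula, $P$ has the reproducing kernel
$$P(x,x')=\langle T_x,T_{x'}\rangle_{L^2(\rho_n)},\qquad T_x(y)=\frac{\sqrt{a(y)}\,W(x,y)}{p(x)\sqrt{q(y)}}. \tag{4.1}$$

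We need moment bounds that survive the limit $n\to\infty$. For a set $S$ of indices, put $\langle x,y\rangle_S=\sum_{k\in S}\langle x,e_k\rangle\langle y,e_k\rangle$. Let $\bar X$ be an independent copy of $X$.

**Lemma 1.** *(a) There are numbers $\sigma_k>0$, independent of $n$, with $\sum_{k\ge2}\sigma_k^2<\infty$, such that*
$$Ee^{t\langle X,\bar X\rangle_S}\le\exp\Big\{t^2\sum_{k\in S}\sigma_k^2\Big\}\qquad\text{if }1\notin S\text{ and }|t|\sigma_k\le\tfrac12\text{ on }S.$$

*(b) For $t\ge1$, for $n$ large enough in terms of $t$, and for every $S$, we have $Ee^{t|\langle X,\bar X\rangle_S|}\le e^{Ct^6}$.*

*(c) We have $EQ(X)^2\le C$, and $Ee^{-tQ(X)}\le e^{Ct^2}$ for $t\ge0$.*

*Proof.* (a) A function $h_j\in H_{j+1}\ominus H_j$, $j<n$, has mean zero on each dyadic cube of side $2^{-j}$. The discrete Poincaré inequality on these cubes gives $|A_n^{-1/2}h_j|\le C2^{-j}|h_j|$. By Cauchy–Schwarz,
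$$\Big|A_n^{-1/2}\sum_jh_j\Big|^2\le C\sum_j2^{-7j/4}|h_j|^2 .$$
Put $\sigma_k=C2^{-7j/4}$ for $e_k\in H_{j+1}\ominus H_j$. These numbers are square summable because $d\le3$. By (F4), $E\exp\{\sum_{k\ge2}c_k\langle X,e_k\rangle\}\le\exp\{\frac12\sum\sigma_kc_k^2\}$. We apply this twice. With independent standard Gaussians $\xi_k$,
$$Ee^{t\langle X,\bar X\rangle_S}\le Ee^{\frac{t^2}2\sum_S\sigma_k\langle\bar X,e_k\rangle^2}=Ee^{t\sum_S\sqrt{\sigma_k}\,\xi_k\langle\bar X,e_k\rangle}\le\prod_{k\in S}(1-t^2\sigma_k^2)^{-1/2}.$$
This implies (a).

(b) By (F3), $\psi_0(h)/h^2$ decreases for $h>0$ and is at most $\chi(0)/2$. So $\psi_0(h)$ converges as $n\to\infty$ to the corresponding quantity for $\rho$. By (2.1), the limit is at most $C(1+|h|^{4/3})$. Thus, for $h_0\ge1$ and $n$ large in terms of $h_0$,
$$\psi_0(h)\le C_1h_0^{4/3}+C_1h_0^{-2/3}h^2\qquad\text{for all }h\in\mathbb R,$$
with a constant $C_1\ge1$. Since the moments of $\rho_n$ are nonnegative, $\log Ee^{\langle h,X\rangle}\le\psi_0(\|h\|_\infty)$ for $h\in H_n$.

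Choose $N=2^{jd}\le Ct^2$ such that $2t\sigma_k\le\frac12$ for $k>N$. Let $\xi$ be a standard Gaussian vector in $H_j$, so that $\|\xi\|_\infty^2\le N|\xi|^2$. Taking $h_0^{2/3}=8C_1tN$, we get
$$Ee^{t|\pi_NX|^2}=Ee^{\sqrt{2t}\langle\xi,X\rangle}\le e^{C_1h_0^{4/3}}Ee^{|\xi|^2/4}\le e^{Ct^6}.$$
The indices $k\le N$ contribute at most $\frac12(|\pi_NX|^2+|\pi_N\bar X|^2)$ to $|\langle X,\bar X\rangle_S|$. Now (b) follows from (a) and Cauchy–Schwarz.

(c) The function $t\mapsto\log Ee^{-tQ(X)}$ and its derivative vanish at $0$. Its second derivative is the variance of $|x|^2$ under $\rho^{2t,0}$. By (F2) and (2.4), this variance is at most $2|G_{2t}|^2\le C$. □

**Proposition 1.** *There is $n_0(\varepsilon)\ge1/\varepsilon$ such that $P$ is of trace class for $n\ge n_0(\varepsilon)$. For such $n$, let $\lambda_1^\varepsilon\le\lambda_2^\varepsilon\le\cdots$ be the eigenvalues of $\Delta^\varepsilon$, with orthonormal eigenfunctions $\zeta^{(j)}$. With confidence $1-\delta$,*
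$$\max_{j\le m}|\widehat\lambda_j-\lambda_j^\varepsilon|\le\frac{\exp\{C\varepsilon^{-6}\}}{\delta\sqrt m}. \tag{4.2}$$
*For any given $j,l$ with $\lambda_j^\varepsilon,\lambda_l^\varepsilon\le1/(2\varepsilon)$, the same bound holds with the same confidence for*
$$\big\|(\widehat\Delta-\lambda_j^\varepsilon)\,\zeta^{(j)}|_{\mathbf x}\big\|+\big|\langle\zeta^{(j)}|_{\mathbf x},\zeta^{(l)}|_{\mathbf x}\rangle-\mathbf 1_{j=l}\big|. \tag{4.3}$$

*Proof.* Write $a_j=a(x_j)$ and $W_{ij}=W(x_i,x_j)$. Definition 3 can be rewritten as
$$\widehat p_i=\frac1m\sum_{j\ne i}a_jW_{ij},\qquad\widehat q_j=\frac1m\sum_{i\ne j}\frac{W_{ij}}{\widehat p_i},\qquad m\widehat P_{ii'}=\frac1m\sum_{j\ne i,i'}\frac{a_jW_{ij}W_{i'j}}{\widehat p_i\,\widehat p_{i'}\,\widehat q_j}.$$

First we bound the denominators. By Lemma 1(c), $a(X)\ge a_0:=e^{-Cs^2}$ with probability at least $\frac12$. Both $a$ and $\rho_n$ are even. So, given $x_i$, the events $\{a_j\ge a_0,\ W_{ij}\ge1\}$, $j\ne i$, are independent and have probability at least $\frac14$. By Hoeffding's inequality, the event $\Omega=\{\min_i\widehat p_i\ge a_0/16\}$ fails with probability at most $me^{-(m-1)/32}\le C/m$.

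Call a random variable *moderate* if, for each fixed $r$, its $L^r$ norm on $\Omega$ is at most $\exp\{C_rs^6\}$ once $n$ is large in terms of $r$ and $s$. Averages, and products of a bounded number of factors, preserve this property. Only finitely many values of $r$ are needed below, and they determine $n_0(\varepsilon)$.

By Lemma 1, $a_j$ and $W_{ij}^{\pm1}$ ($i\ne j$) obey such bounds on the whole probability space. Symmetry gives $p\ge1$ and $q\ge\int p^{-1}d\rho_n\ge(\int p\,d\rho_n)^{-1}$. So by Jensen's inequality the same is true of $p(x_i)^{\pm1}$, $q(x_j)^{\pm1}$ and $P(x_i,x_i)$. In particular $P$ is of trace class. The variables $\widehat p_i^{\,\pm1}$ and $\widehat q_j$ are moderate. So is $1/\widehat q_j$, since it is at most $\frac4m\sum_{i\ne j}\widehat p_i/W_{ij}$.

Next we apply the Marcinkiewicz–Zygmund inequality three times. Conditioning on $x_i$ shows that $\sqrt m\,(\widehat p_i-p(x_i))$ is moderate. Replacing $\widehat p_i$ by $p(x_i)$ and conditioning on $x_j$ shows that $\sqrt m\,(\widehat q_j-q(x_j))$ is moderate. Making both replacements and conditioning on $x_i,x_{i'}$ shows that
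$$\sqrt m\,\big(m\widehat P_{ii'}-P(x_i,x_{i'})\big)$$
is moderate, also when $i=i'$. Hence $\sqrt m\,\|\widehat P-P_{\mathbf x}\|_{HS}$ is moderate, where $P_{\mathbf x}=\frac1m(P(x_i,x_{i'}))_{i,i'}$.

Now we argue as in [23, Proposition 1]. The operator $\frac1m\sum_iT_{x_i}\otimes T_{x_i}$ has the nonzero eigenvalues of $P_{\mathbf x}$, and its expectation has those of $P$. The mean square Hilbert–Schmidt distance between the two is at most $EP(X,X)^2/m$. By Weyl's inequality, the left side of (4.2) has expectation at most $e^{Cs^6}/\sqrt m$ on $\Omega$.

If $\lambda_j^\varepsilon\le1/(2\varepsilon)$, then (4.1) and $\|P\|\le1$ give $|\zeta^{(j)}(x)|\le2P(x,x)^{1/2}$. One more use of the Marcinkiewicz–Zygmund inequality then gives the same bound for the expectation of (4.3) on $\Omega$. Off $\Omega$ we use $\|\widehat\Delta\|\le s$ and Cauchy–Schwarz. Markov's inequality finishes the proof. □

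## 5 Removing the Lattice

Here we show that a function of bounded energy is close to a smooth function of a fixed number of coordinates, with almost no loss of energy. Stability results of this kind for log-concave measures are in [3]. The variance estimate (5.1) follows the method of Chen and Eldan [6], and is close to the arguments of [4, 18].

**Lemma 2.** *Let $E_0,\delta>0$. There are $N$ and a family $\mathcal F$ of smooth functions of the first $N$ coordinates, with the functions and their derivatives of each order uniformly bounded, such that the following holds for all large $n$. If $\|f\|_{L^2(\rho_n)}=1$ and $\mathcal E_n(f)\le E_0$, then some $F\in\mathcal F$ satisfies*
$$\|F-f\|_{L^2(\rho_n)}\le\delta,\qquad\mathcal E_n(F)\le\mathcal E_n(f)+\delta .$$

*Proof.* The logarithmic Sobolev inequality gives $\int_{|f|>R}f^2d\rho_n\le C(1+E_0)/\log R$. Truncation does not increase the energy. So, at the cost of an error $\delta/2$, we may assume $|f|\le R$ with $R=R(E_0,\delta)$.

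Put $v(r)=E\operatorname{Var}(f(X)\mid Y_r)$. By (2.6),
$$v'(r)=-E|\operatorname{Cov}(f(X),X\mid Y_r)|^2\ge-\chi(r)v(r).$$
For large $r$, (F5) gives $\chi(r)\le1/r+\omega(r)$, so $(rv)'\ge-\omega\, rv$. If $f$ is smooth with bounded derivatives, then $rv(r)\le rE(f(X)-f(Y_r))^2\to\mathcal E_n(f)$ as $r\to\infty$. Hence, for large $t$,
$$t\,v(t)\le\exp\Big\{\int_t^\infty\omega\Big\}\,\mathcal E_n(f). \tag{5.1}$$
By density, (5.1) holds for every $f$ of finite energy.

Fix $t$ and write $Y=Y_t$. We claim that
$$E\big(E[f(X)\mid Y]-E[f(X)\mid\pi_NY]\big)^2\le\delta_N, \tag{5.2}$$
where $\delta_N\to0$ as $N\to\infty$, uniformly for $|f|\le R$ and large $n$. Let $\gamma$ be the law of $B_t/t$ and put
$$\Lambda_f(y)=E\big[f(X)e^{t\langle X,y\rangle-t|X|^2/2}\big].$$
Define $\Lambda_f^N$ in the same way, with $\pi_NX$ in the exponent. Then $Y$ has law $\Lambda_1\gamma$, and the two conditional expectations in (5.2) are $\Lambda_f/\Lambda_1$ and $\Lambda_f^N/\Lambda_1^N$. Their difference is at most $2R$ in absolute value. Its $L^1$ norm is at most
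$$\|\Lambda_f-\Lambda_f^N\|_{L^1(\gamma)}+R\,\|\Lambda_1-\Lambda_1^N\|_{L^1(\gamma)}.$$

Under $\gamma$, the function $\Lambda_f^N$ is a conditional expectation of $\Lambda_f$. With $Z=\langle X,\bar X\rangle_{\{k>N\}}$, a Gaussian integration therefore gives
$$\|\Lambda_f-\Lambda_f^N\|^2_{L^2(\gamma)}=E\Big[f(X)f(\bar X)\,e^{t\langle\pi_NX,\pi_N\bar X\rangle}(e^{tZ}-1)\Big].$$
Since $Ee^{tZ}\ge1$, we have $E(e^{tZ}-1)^2\le Ee^{2tZ}-1$. This tends to zero as $N\to\infty$ by Lemma 1(a). Lemma 1(b) and Cauchy–Schwarz now prove (5.2).

Finally put $h(Y)=E[f(X)\mid\pi_NY]$ and $F(x)=Eh(x+B_t/t)$. Gaussian integration by parts gives $|\nabla F(x)|^2\le t\operatorname{Var}h(x+B_t/t)$. Hence
$$\|F-f\|^2_{L^2(\rho_n)}+\frac1t\,\mathcal E_n(F)\le E\big(h(Y)-f(X)\big)^2\le v(t)+\delta_N .$$
By (5.1), it suffices to take first $t$ and then $N$ large. The family $\mathcal F$ consists of the Gaussian averages, with variance $1/t$, of the functions on $\mathbb R^N$ bounded by $R$. □

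**Proposition 2.** *For every $j$, $\lambda_{n,j}\to\lambda_j$ as $n\to\infty$. Moreover, $\lambda_j\to\infty$ as $j\to\infty$.*

*Proof.* Weak convergence and the min-max principle give $\limsup_n\lambda_{n,j}\le\lambda_j$.

Fix $J$ and apply Lemma 2 to $\varphi_n^{(1)},\dots,\varphi_n^{(J)}$. Any subsequence has a further subsequence along which the $\lambda_{n,j}$ converge and the approximating functions converge, locally uniformly with their derivatives, to $F_1,\dots,F_J\in\mathcal C$. The Gram matrix of the $F_j$ in $L^2(\rho)$ is within $O_J(\delta)$ of the identity, and $\int|\nabla F_j|^2d\rho\le\lim\lambda_{n,j}+\delta$. Summing the Rayleigh–Ritz values on their span gives
$$\sum_{j\le J}\lambda_j\le(1+O_J(\delta))\sum_{j\le J}(\lim\lambda_{n,j}+\delta).$$
Together with the upper bounds, this proves the first assertion.

Suppose that the $\lambda_j$ were bounded. Then one family $\mathcal F$, with $\delta=1/10$, would serve for all $J$. Its closure is compact in $L^2(\rho)$, yet it would contain arbitrarily many functions at mutual distance at least $1$. This is impossible. □

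## 6 Absence of Drift

On a manifold it is clear that one step of the kernel walk is short. Here $X'$ differs from $X$ substantially at all frequencies above $\sqrt s$, and the interaction couples these frequencies to the low ones. We must show that this does not displace the low frequencies.

In this section, limits are taken as $s=1/\varepsilon\to\infty$, uniformly in $n\ge1/\varepsilon$.

**Proposition 3.** *For every $k$, we have $E\langle e_k,M_s(X)-X\rangle^2\to0$.*

The idea is to compare $\log p$ with its quadratic part. Put
$$D(y)=\tfrac12s^2\langle y,G_s*y\rangle-\log p(y),\qquad y\in H_n .$$
Since $p(y)=\int e^{s\langle x,y\rangle}d\rho^{s,0}(x)$, the function $D$ is even, $D(0)=0$, and
$$\nabla D(y)=s\big(sG_s*y-M_s(y)\big),\qquad\nabla^2D(y)=s^2\big(G_s-C_s(y)\big).$$
By (2.2), the entries of the Hessian lie between $0$ and $s^2G_s$. So $\nabla D$ is odd and preserves the pointwise order of fields.

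We identify real numbers with constant fields. Let $b=s^{d/4-1/2}$, which is the size of the fluctuations of the field on the length scale $s^{-1/2}$.

**Lemma 3.** *Uniformly over constants $|c|\le b$, we have $E\,D(X+c)=o(sb^2)$.*

*Proof.* Let $U_r=E[X\mid Y_r]$ and $C_r=C_r(Y_r)$. By (2.6), $dU_r=C_r\,d\widetilde B_r$. This martingale starts at $0$ and converges to $X$. Put $\tau=s\log s$.

We first replace $X$ by $U_\tau$. Itô's formula gives
$$ED(X+c)-ED(U_\tau+c)=\frac12\int_\tau^\infty E\operatorname{tr}\big(C_r^2\,\nabla^2D(U_r+c)\big)\,dr .$$
By (2.2), the trace lies between $0$ and $s^2\langle G_s,G_r*G_r\rangle\le s^2|G_s|\,\chi(r)\,|G_r|$. By (2.4), the right side is therefore at most
$$Cs^2s^{d/4-1}\tau^{d/4-1}=Csb^2(\log s)^{d/4-1}=o(sb^2).$$

Next we compare $y=U_\tau+c$ with the constant field $R=b\log s$. Facts (F3) and (F2) give, for $h\ge0$,
$$\psi_s'(h)\ge\psi_s''(0)h+\tfrac16\psi_s''''(0)h^3\ge\chi(s)h-g\chi(s)^4h^3 .$$
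By translation invariance, $\nabla D(R)$ is the constant $s\big(\chi(s)sR-\psi_s'(sR)\big)$. So it is at most $CR^3$.

Let $y^*$ be the pointwise absolute value of $y$, and let $w=(y^*-R)_+$. For $0\le t\le1$ we have $-(R+w)\le ty\le R+w$. Hence the pointwise absolute value of $\nabla D(ty)$ is at most
$$\nabla D(R+w)\le CR^3+s^2G_s*w .$$
Integrating along the segment from $0$ to $y$ gives
$$|D(y)|\le CR^3|y|+Cs\,|y|\,|w| . \tag{6.1}$$

At each site $u$, the martingale $U_r(u)$ has quadratic variation at most
$$\int_0^\tau|G_r|^2dr\le Cb^2\log s$$
up to time $\tau$. So $U_\tau(u)$ is sub-Gaussian with this variance proxy. It follows that $E|y|^2\le Cb^2\log s$ and $E|w|^2\le Cb^2s^{-\kappa}$ for some $\kappa>0$. By (6.1),
$$E|D(y)|\le Cb^4\log^4s+Csb^2s^{-\kappa/2}\log s .$$
This is $o(sb^2)$, because $b^2\le\sqrt s$. □

To pass from $D$ to its Hessian we need a continuity estimate. Put
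$$\theta(y)=s\iint\big(G_s(u-v)-C_s(y)(u,v)\big)\,du\,dv\ \ge0 .$$

**Lemma 4.** *Fix $L\ge1$ and $0<\eta<1$. Uniformly over $y\in H_n$ and constants $|t|\le\eta b$,*
$$|\theta(y+t)-\theta(y)|\le C/L+C(\eta L^{d/2})^{1/3}+o(1).$$

*Proof.* Divide the torus into dyadic cubes $I$ of side $\ell$, where $L\le\ell\sqrt s<2L$. By (2.2) and (2.3), the pairs $u,v$ that lie in different cubes contribute at most $C/L+o(1)$ to $\theta$. It remains to compare, for each cube, the variances of $\int_Ix$ under $\rho^{s,y}$ and $\rho^{s,y+t}$.

Put $\sigma^2=\chi(s)\ell^d$. By (F1), the two laws of $\int_Ix$ are stochastically ordered. By (2.2), their means differ by at most
$$s|t|\sigma^2\le C\eta L^{d/2}\sigma .$$
Couple them monotonically. The difference of the centered variables then has $L^1$ norm at most $C\eta L^{d/2}\sigma$. By (2.5), it has $L^4$ norm at most $C\sigma$. By interpolation, its $L^2$ norm is at most $C(\eta L^{d/2})^{1/3}\sigma$. So the two variances differ by at most $C(\eta L^{d/2})^{1/3}\sigma^2$.

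Multiplying by $s$ and summing over the $\ell^{-d}$ cubes proves the lemma. □

*Proof of Proposition 3.* Let $c=\eta b$. Taylor's formula gives
$$D(X+c)+D(X-c)-2D(X)=s\int_{-c}^c(c-|t|)\,\theta(X+t)\,dt .$$
By Lemma 3, $\min_{|t|\le c}E\theta(X+t)\to0$ for fixed $\eta$. We apply Lemma 4, and let first $\eta\to0$ and then $L\to\infty$. This gives
$$E\theta(X)\to0 .$$

The function $F(x)=\langle e_k,M_s(x)-x\rangle$ is odd, so it has mean zero. Its gradient is
$$\nabla F(x)=(sG_s*e_k-e_k)-s\big(G_s-C_s(x)\big)e_k .$$
The first term tends to zero in $L^2$ by (2.3). By (2.2), the second has squared norm at most $\|e_k\|_\infty^2\,s\chi(s)\,\theta(x)$. So $\mathcal E_n(F)\to0$. The Poincaré inequality implied by (F5) gives $EF(X)^2\to0$. □

## 7 Approximation of Eigenfunctions

We can now compare the three operators $\widehat\Delta$, $\Delta^\varepsilon$ and $\Delta_n$.

*Proof of Theorem 1.* Take $n_0$ from Proposition 1. All limits are taken under (3.1).

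We begin with an upper bound for $\lambda_j^\varepsilon$. For $f\in\mathcal C$ we use the test function $f_\varepsilon=f\circ M_s$. By the definition of $P$,
$$\langle f_\varepsilon,\Delta^\varepsilon f_\varepsilon\rangle=sE\operatorname{Var}(f_\varepsilon(X)\mid X')\le sE\big(f(M_s(X))-f(X')\big)^2 .$$
Given $X$, the field $X'$ has mean $M_s(X)$ and covariance at most $\chi(s)I$. Taylor's formula and (2.5) give
$$\langle f_\varepsilon,\Delta^\varepsilon f_\varepsilon\rangle^{1/2}\le\big(s\chi(s)\,E|\nabla f(M_s(X))|^2\big)^{1/2}+C_f\,s^{-1/2}.$$
By Proposition 3, the law of $M_s(X)$ converges weakly to $\rho$. So the right side tends to $(\int|\nabla f|^2d\rho)^{1/2}$, and $\int f_\varepsilon^2d\rho_n\to\int f^2d\rho$. The map $f\mapsto f_\varepsilon$ is linear, and these limits are uniform on the unit sphere of a finite-dimensional subspace. Hence
$$\limsup\lambda_j^\varepsilon\le\lambda_j . \tag{7.1}$$

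For the lower bound, let $f$ be bounded and put $h(X')=E[f(X)\mid X']$. Then $Pf(x)=\int h\,d\rho^{s,x}$, and $\nabla Pf(x)=s\operatorname{Cov}(h(X'),X'\mid X=x)$. Therefore
$$\mathcal E_n(Pf)\le s^2\chi(s)\,E\operatorname{Var}(h(X')\mid X)=s^2\chi(s)\,\langle f,(P-P^2)f\rangle .$$
Since $\mathcal E_n$ is closed, this extends to all $f\in L^2(\rho_n)$. Taking $f=\zeta^{(j)}$ and using (7.1), we get
$$\mathcal E_n(\zeta^{(j)})\le\frac{s\chi(s)\,\lambda_j^\varepsilon}{1-\varepsilon\lambda_j^\varepsilon}=\lambda_j^\varepsilon+o(1).$$

Fix $J$. Let $w_i\in[0,1]$ be the squared norm of the projection of $\varphi_n^{(i)}$ onto the span of $\zeta^{(1)},\dots,\zeta^{(J)}$. Then $\sum_iw_i=J$, and
$$\sum_{j\le J}\lambda_j^\varepsilon+o(1)\ \ge\ \sum_i\lambda_{n,i}w_i\ \ge\ \sum_{i\le J}\lambda_{n,i}+(\lambda_{n,J+1}-\lambda_{n,J})\sum_{i\le J}(1-w_i).$$
With (7.1) and Proposition 2, this shows that $\lambda_j^\varepsilon\to\lambda_j$ for all $j$. If $\lambda_J<\lambda_{J+1}$, it also shows that $w_i\to1$ for $i\le J$.

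It remains to pass to the sample. Under (3.1), the bound in (4.2) tends to zero for each fixed $\delta$. This proves (a).

Now let $\lambda_J<\lambda_{J+1}$, and let $\widehat\Pi_J$ be the projection onto the first $J$ eigenvectors of $\widehat\Delta$. For $j\le J$, part (a) and (4.3) give
$$\big\|(I-\widehat\Pi_J)\,\zeta^{(j)}|_{\mathbf x}\big\|\le\frac{\|(\widehat\Delta-\lambda_j^\varepsilon)\,\zeta^{(j)}|_{\mathbf x}\|}{\widehat\lambda_{J+1}-\lambda_j^\varepsilon}\to0$$
in probability. Each $\varphi_n^{(j)}$ with $j\le J$ is a combination of $\zeta^{(1)},\dots,\zeta^{(J)}$ with bounded coefficients, plus a remainder that tends to zero in $L^2(\rho_n)$. Since $E\|f|_{\mathbf x}\|^2=\|f\|^2_{L^2(\rho_n)}$ for every $f$, part (b) follows. □

As a consequence, the tame heat equation on independent samples recovers the equilibrium time correlations of the Langevin dynamics.

**Corollary 1.** *Under the assumptions of Theorem 1, for $f,h\in\mathcal C$ and $t>0$,*
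$$\big\langle h|_{\mathbf x},\,e^{-t\widehat\Delta}f|_{\mathbf x}\big\rangle-\big\langle h,\,e^{-t\Delta_n}f\big\rangle_{L^2(\rho_n)}\to0\quad\text{in probability.}$$

*Proof.* Let $\lambda_J<\lambda_{J+1}$, and let $\Pi_J$ be the projection onto $\varphi_n^{(1)},\dots,\varphi_n^{(J)}$. The preceding proof and (4.3) show that, up to $o(1)$ in norm,
$$\Pi_J=\sum_{j\le J}\zeta^{(j)}\otimes\zeta^{(j)},\qquad\widehat\Pi_J=\sum_{j\le J}\zeta^{(j)}|_{\mathbf x}\otimes\zeta^{(j)}|_{\mathbf x}.$$
By Chebyshev's inequality, $\langle h|_{\mathbf x},\widehat\Pi_Jf|_{\mathbf x}\rangle-\langle h,\Pi_Jf\rangle\to0$ in probability. Up to an error $e^{-t\lambda_{J+1}}+o(1)$ in norm, the two semigroups are the same finite linear combination of such projections. Since $\lambda_J\to\infty$, the corollary follows. □

## 8 Dimension Four and Above

The proof above depends on the square summability of the covariance, which fails when $d\ge4$. We show that the conclusion then fails for the free field. The mechanism is the convergence of Wishart matrices to Gaussian matrices. It is known to destroy geometric information in high dimension, see [12].

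For $\mu>0$, let $\gamma_{n,\mu}$ be the centered Gaussian measure on $H_n$ with covariance $(A_n+\mu)^{-1}$. The first nonzero eigenvalue of its Laplacian is $\mu$. The off-diagonal entries of the Gaussian kernel matrix, taken up to a common factor, are determined at every bandwidth by the array
$$\mathcal D=\big(|x_i-x_j|^2-|x_1-x_2|^2\big)_{i\ne j}.$$
In particular, $\widehat\Delta$ is a function of $\mathcal D$.

**Theorem 2.** *Let $d\ge4$, fix $m\ge2$, and let $\mu\ne\mu'$ be positive. As $n\to\infty$, the total variation distance between the laws of $\mathcal D$ for samples from $\gamma_{n,\mu}$ and from $\gamma_{n,\mu'}$ tends to zero. Hence, under one of the two measures, any estimator of the spectral gap based on $\mathcal D$ and $n$ errs by at least $|\mu-\mu'|/2$ with probability at least $\frac12-o(1)$.*

*Proof.* Let $\alpha_k$ be the eigenvalues of $(A_n+\mu)^{-1}$, and put $\beta_n(\mu)^2=\sum_k\alpha_k^2$. The eigenvalue of $A_n$ at frequency $k$ is comparable to $|k|^2$. Since $d\ge4$, we have $\beta_n(\mu)\to\infty$ and $\beta_n(\mu)/\beta_n(\mu')\to1$, while $\max_k\alpha_k=1/\mu$.

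Subtract its mean from the Gram matrix $(\langle x_i,x_j\rangle)_{i,j}$. The result is
$$S_n=\sum_k\alpha_k(\xi_k\xi_k^T-I),$$
with independent standard Gaussian vectors $\xi_k\in\mathbb R^m$. The mean is a multiple of $I$, so it cancels in $\mathcal D$. Thus $\mathcal D$ is a fixed linear function of $S_n$.

By Lyapunov's theorem, $S_n/\beta_n(\mu)$ converges in law to a nondegenerate Gaussian symmetric matrix whose law does not depend on $\mu$. At a symmetric matrix $T$, the characteristic function of $S_n/\beta_n(\mu)$ has modulus at most
$$\prod_k\Big(1+\frac{4\alpha_k^2\,\|T\|_{HS}^2}{\beta_n(\mu)^2}\Big)^{-1/4}.$$
Fix $J>m(m+1)$. For large $n$, the indices split into $J$ groups, each carrying at least a fraction $1/(2J)$ of $\sum_k\alpha_k^2$. So the product is at most $(1+2\|T\|_{HS}^2/J)^{-J/4}$, which is integrable in $T$. By Fourier inversion and Scheffé's lemma, the convergence holds in total variation.

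The same is true for $\mu'$. Since $\beta_n(\mu)/\beta_n(\mu')\to1$, the two laws of $S_n$, and hence of $\mathcal D$, merge in total variation. Finally, the events that an estimator lies within less than $|\mu-\mu'|/2$ of $\mu$, and of $\mu'$, are disjoint. This gives the last assertion. □
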